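# How Low-Rank Is a Shadowed Radio Map? A Singular Value Law and Its Consequences for Block-Term Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-term methods for spectrum cartography treat each emitter's spatial loss field as a low-rank matrix. They are tested on fields generated by path loss and correlated log-normal shadowing. This work determines how close to low rank such a field is, and whether a low-rank fit still separates the emitters. We prove that the $k$th singular value of one realization is almost surely asymptotic to $\kappa/k$, and we give a variational formula for $\kappa$. The rank-$L$ model error therefore vanishes, like $\kappa/\sqrt L$. Even so, the coupled least-squares block-term criterion is inconsistent as $L$ grows: if one emitter dominates, all the estimated spectra cluster around its spectrum. We also prove that mixing emitters strictly increases $\kappa^2$ beyond the sum of their contributions. This yields a modified block-term criterion that recovers every spectrum and loss field from dense slab samples, whatever the emitter powers.

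**Index Terms:** spectrum cartography, block-term decomposition, log-normal shadowing, singular value asymptotics, random matrices.

## I. Introduction

A multi-band radio map is a sum of contributions from individual emitters. Each contribution is the outer product of a *spatial loss field* (SLF) and a *power spectral density* (PSD). Zhang, Fu, Wang, Zhao and Hong [1] observed that if every SLF has rank $L$, the map follows the multilinear rank-$(L,L,1)$, or LL1, model [2]. They proved that a coupled least-squares fit then identifies all the SLFs and PSDs from a few slabs of the tensor.

Their theorems assume exact rank, whereas their simulations use log-normal shadowing with exponential correlation [3]. The two are connected by a plot of the singular values of one simulated SLF. Later work gives further numerical evidence for low rank [4], reports its deterioration under heavy shadowing [5], and bounds the error in the aggregate map while allowing for model mismatch [6]. The spatial variability of free-space maps is analyzed in [7]. To our knowledge, none of these works determines the singular values of a shadowed SLF, or shows whether an LL1 fit to such fields finds the emitters.

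General results do not settle this either. Smoothness estimates for integral operators [8], [9] bound singular values from above. Here they give decay of order about $1/k$, but no lower bound and no constant. In statistical physics, the singular values of one snapshot of a field have been predicted by replacing its Gram matrix with its expectation [10], and snapshots have been studied through their variance profiles in Fourier space [11]. For shadowing, the first prediction turns out to give the right exponent and the wrong constant.

**Contributions.** First, we prove an almost sure singular value law, with its exact constant, for every continuously differentiable function of position and the shadowing fields. This covers single SLFs, their mixtures, and maps in decibels. Second, we bound the constant explicitly and show that its square is strictly superadditive under mixing. Third, we show that the least-squares criterion of [1] is inconsistent under shadowing, even without noise and with vanishing model error. Fourth, we give a consistent LL1 criterion. All four results are asymptotic, and we report no simulations.

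**Notation.** Bold and underlined bold capitals denote matrices and tensors, and $\circ$ is the outer product. Let $D=[0,1]^2$, with points $u=(x,y)$. We regard $T\in L^2(D)$ as the kernel of an operator on $L^2[0,1]$, with singular values $\mu_1(T)\ge\mu_2(T)\ge\cdots$ and Hilbert–Schmidt norm $\|T\|$. Its distance to the kernels of rank at most $L$ is
$$e_L(T)=\Big(\sum_{k>L}\mu_k(T)^2\Big)^{1/2}.$$
An $I\times J$ matrix defines a step function on $D$, whose singular values are those of the matrix divided by $\sqrt{IJ}$. The letter $C$ denotes finite constants that may change from line to line.

## II. Problem Statement

We consider $R$ emitters with SLFs
$$S_r(u)=\beta_r(u)\,e^{Z_r(u)},\qquad \mathbb E\,Z_r(u)Z_r(u')=\sigma_r^2e^{-\|u-u'\|/d_r}. \tag{1}$$
The $Z_r$ are independent centered Gaussian fields, with $\sigma_r,d_r>0$. The path losses $\beta_r\in C^1(D)$ are positive. We write $v_r=2\sigma_r^2/d_r$.

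This is the simulation model of [1], with $\sigma_r$ in nepers, except that the path loss is bounded. An example is $\beta_r(u)=(\|u-z_r\|^2+h_0^2)^{-\eta_r/2}$ for an antenna at height $h_0>0$.

The PSD matrix $\mathbf C=[\mathbf c_1,\dots,\mathbf c_R]\in\mathbb R^{K\times R}$ has full column rank. Its columns have unit norm, and the emitter powers are absorbed into the $\beta_r$.

Call $n$ points of $[0,1]$ *regular* if each of $n$ equal subintervals contains one of them. Evaluating $S_r$ on an $I\times J$ grid with regular coordinates gives a matrix $\mathbf S_r$. The radio map is $\underline{\mathbf X}=\sum_r\mathbf S_r\circ\mathbf c_r$.

Two moving sensors observe $M$ regular rows and $N$ regular columns, in all $K$ bands and without noise. With $\mathbf P$ and $\mathbf Q$ the selection matrices, put
$$\|\mathbf T\|_\Omega^2=\frac{\|\mathbf P\mathbf T\|_F^2+\|\mathbf T\mathbf Q^\top\|_F^2}{MJ+IN}. \tag{2}$$
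For a tensor, we sum (2) over the frontal slabs. Up to normalization, the coupled criterion of [1] is
$$\text{minimize }\ \Big\|\underline{\mathbf X}-\sum_{r=1}^R\mathbf T_r\circ\widehat{\mathbf c}_r\Big\|_\Omega^2\quad\text{subject to }\operatorname{rank}\mathbf T_r\le L,\ \ \|\widehat{\mathbf c}_r\|_2=1. \tag{3}$$

We let the rank grow, and let the sampling grow somewhat faster:
$$L\to\infty,\qquad n_0:=\min(M,N)\to\infty,\qquad \frac{L\log n_0}{n_0}\to0. \tag{4}$$
The observed fraction of the grid may still tend to zero.

## III. Preliminaries

Write $\varphi(a)=a-1-\log a$ and $\Lambda(T)=\sum_k\log(1+\mu_k(T)^2)$. We use three known results.

**Fact 1** ([12, Theorems 2.4 and 4.1], centered case). *Let $\mathbf Y_n$ be $n\times n$, with independent centered Gaussian entries of variances $V_{ij}\le C/n$. Then*
$$\mathbb E\Lambda(\mathbf Y_n)=-\sum_i\log a_i-\sum_j\log b_j-\sum_{i,j}V_{ij}a_ib_j+o(n),$$
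*where $(a,b)$ is the positive solution of $a_i(1+\sum_jV_{ij}b_j)=1$ and $b_j(1+\sum_iV_{ij}a_i)=1$.*

These equations say that $(a,b)$ is a critical point of
$$\sum_{i,j} V_{ij}a_ib_j+\sum_i\varphi(a_i)+\sum_j\varphi(b_j).$$
This function is convex in $(\log a,\log b)$, and its critical value is the leading expression in Fact 1. Hence $\mathbb E\Lambda(\mathbf Y_n)$ equals its minimum over $a,b\in(0,1]^n$, up to $o(n)$.

**Fact 2** (Valiron–Titchmarsh [13]). *If $T$ is Hilbert–Schmidt and $\Lambda(tT)/t\to A<\infty$ as $t\to\infty$, then $k\mu_k(T)\to A/\pi$.*

For $A>0$, this is the theorem on entire functions with negative zeros, applied to $\prod_k(1+z\mu_k^2)$. For $A=0$, it follows from $k\log2\le\Lambda(T/\mu_k)$.

**Fact 3** ([14, Ch. 1]). *Almost surely there is a finite $C$ such that $|Z_r(u)-Z_r(u')|\le C\sqrt{\delta\log(1/\delta)}$ for all $u,u'\in D$ with $\|u-u'\|\le\delta\le1/2$.*

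We also use the inequalities of Ky Fan and Mirsky:
$$\mu_{i+j-1}(T+E)\le\mu_i(T)+\mu_j(E),\qquad \sum_k\big(\mu_k(T+E)-\mu_k(T)\big)^2\le\|E\|^2.$$

## IV. Main Results

### A. The Singular Value Law

Let $\mathcal P=[0,1]\times(0,\infty)$ be the space of positions and spatial frequencies along one axis. Let $f(\xi,\eta)=(\xi^2+\eta^2)^{-3/2}$. For a bounded measurable $w\ge0$ on $D$ and measurable $a,b:\mathcal P\to(0,1]$, put
$$H_w(a,b)=\int_{\mathcal P}\!\int_{\mathcal P}w(x,y)f(\xi,\eta)\,a(x,\xi)\,b(y,\eta),\qquad \Phi(a,b)=\int_{\mathcal P}\varphi(a)+\int_{\mathcal P}\varphi(b).$$
Define
$$F(w)=\inf_{a,b}\ \big\{H_w(a,b)+\Phi(a,b)\big\}. \tag{5}$$
This problem is convex in $(\log a,\log b)$.

**Theorem 1.** *Let $Z=(Z_1,\dots,Z_R)$. With probability one, the following holds for every $\Psi\in C^1(D\times\mathbb R^R)$. Put*
$$T(u)=\Psi(u,Z(u)),\qquad w(u)=\sum_r v_r\big(\partial_{z_r}\Psi(u,Z(u))\big)^2.$$
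*Then*
$$\lim_{k\to\infty}k\,\mu_k(T)=\lim_{L\to\infty}\sqrt L\,e_L(T)=F(w)/\pi^2. \tag{6}$$

The proof is in Appendices B and C. In a local trigonometric basis, $T$ is close to a matrix with independent Gaussian entries and variance profile proportional to $wf$. The functional $F$ is the growth rate of that matrix's log-determinant.

For $\mathbf g\in\mathbb R^R$, the constant in (6) for the mixture $S_{\mathbf g}=\sum_rg_rS_r$ is
$$\kappa(\mathbf g)=\pi^{-2}F\Big(\sum_rg_r^2v_rS_r^2\Big). \tag{7}$$
We write $\kappa_r$ for the constant of $S_r$ itself.

**Theorem 2.** *With probability one:*

*(a) For every $r$,*
$$0.238\sqrt{v_r}\,\exp\Big(\int_D\log S_r\Big)\le\kappa_r\le0.242\sqrt{v_r}\,\|S_r\|.$$

*(b) For every $\mathbf g$,*
$$\Big(\sum_rg_r^2\kappa_r^2\Big)^{1/2}\le\kappa(\mathbf g)\le\sum_r|g_r|\kappa_r. \tag{8}$$
*The first inequality is strict whenever $\mathbf g$ has at least two nonzero entries.*

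The proof is in Appendix A. By (a), the relative rank-$L$ error is at most $(0.242+o(1))\sqrt{v_r/L}$. For the default parameters of [1], namely 4 dB shadowing and $d_r=0.3$, this is at most $(0.58+o(1))/\sqrt L$.

**Remark 1.** For the logarithmic map $\log S_r$ we have $w\equiv v_r$, so the limit (6) is deterministic. By Lemma 1 below, it lies between $0.238\sqrt{v_r}$ and $0.242\sqrt{v_r}$. The expected Gram operator of $Z_r$ has kernel $\sigma_r^2e^{-|x-x'|/d_r}$, whose eigenvalues are asymptotic to $v_r/(\pi k)^2$. The self-averaging argument of [10] would therefore predict $\sqrt{v_r}/\pi\approx0.318\sqrt{v_r}$, which is too large.

The evidence for low rank in [1] is the ratio $\tau_i=\sum_{k\le i}\mu_k/\sum_{k\le n}\mu_k$ for an SLF on an $n\times n$ grid. This ratio has a limit that does not depend on any parameter of the model.

**Corollary 1.** *On regular $n\times n$ grids, almost surely,*
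$$\max_{1\le i\le n}\Big|\tau_i-\frac{\log i}{\log n}\Big|\longrightarrow0\qquad(n\to\infty).$$

Thus $\tau_i\to0$ for each fixed $i$, and reaching $\tau_i=0.9$ requires rank $n^{0.9+o(1)}$. The normalization is logarithmic, so a grid with $n\approx100$ can be far from this limit, as the example in [1] is. The corollary shows that the ratio depends on the resolution, whereas $\kappa_r$ does not.

### B. Least Squares Loses the Weak Emitters

Since the model error tends to zero, one might expect (3) to be consistent. The next theorem shows that it is not. It concerns near-minimizers, because tensor approximation problems need not attain their infima [15].

**Theorem 3.** *Assume $R\ge2$ and (4), and let $\varepsilon=(\kappa_2+\dots+\kappa_R)/\kappa_1$. Almost surely, every sequence of feasible points of (3) whose loss is within $o(1/L)$ of the infimum satisfies*
$$\limsup_{L\to\infty}\ \max_r\ \sin^2\angle(\widehat{\mathbf c}_r,\mathbf c_1)\le(R-1)\Big[\big(1+\sqrt{2R-1}\,\varepsilon\big)^2-1\Big]. \tag{9}$$
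*Moreover, for all path losses, shadowing parameters and PSDs, there is a positive probability that every $\widehat{\mathbf c}_r$ stays at an angle bounded away from zero from each of $\mathbf c_2,\dots,\mathbf c_R$.*

The proof is in Appendix D. A tail of order $1/L$ always rewards additional rank, so the fit spends nearly all $RL$ ranks on the dominant emitter. To do so, it must turn every $\widehat{\mathbf c}_r$ toward $\mathbf c_1$.

The constant $\kappa_r$ is proportional to the power of emitter $r$. For $R=2$, a 10 dB gap ($\varepsilon=0.1$) asymptotically places both estimated PSDs within $38^\circ$ of $\mathbf c_1$. A 20 dB gap places both within $11^\circ$. This holds even if the emitters occupy disjoint bands, so that the true PSDs are $90^\circ$ apart.

**Remark 2.** Theorem 3 does not contradict [1]. The theorems there assume exact rank. The simulations there use a small fixed $L$ and a local algorithm for a regularized criterion.

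### C. A Consistent Low-Rank Criterion

The remedy is to give each emitter its own error level. Formally, if each SLF were a rank-$L$ matrix plus white error with its own unknown variance, maximizing the likelihood would give
$$\begin{aligned}\text{minimize }\ &\det(\widehat{\mathbf C}^\top\widehat{\mathbf C})^{1/2}\prod_{r=1}^R\|\mathbf Y_r-\mathbf T_r\|_\Omega\\ \text{subject to }\ &\underline{\mathbf X}=\sum_r\mathbf Y_r\circ\widehat{\mathbf c}_r\ \text{ on the observed entries},\\ &\operatorname{rank}\widehat{\mathbf C}=R,\qquad\operatorname{rank}\mathbf T_r\le L.\end{aligned} \tag{10}$$
This criterion uses no knowledge of the path losses or the shadowing parameters.

**Theorem 4.** *Assume (4). Almost surely, the following holds for every sequence of feasible points of (10) whose objective is at most $1+o(1)$ times the infimum. After permuting and rescaling the terms, $\widehat{\mathbf C}\to\mathbf C$. Moreover, each $\mathbf Y_r$, extended to $D$ by its nearest observed value, converges uniformly to $S_r$.*

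The proof is in Appendix E.

**Remark 3.** Pham [16] showed that superadditive scale functionals yield contrasts for source separation through Hadamard's inequality, and we use that argument. Sources can also be separated through their varying local variances, as in [17]. What is new here is that the error of the best low-rank approximation is asymptotically a strictly superadditive functional. Low-rank approximability alone therefore identifies the emitters, although no SLF has finite rank.

## V. Algorithmic Aspects

Problem (10) admits closed-form block updates. Choose orthonormal coordinates on the span of the observed fibers, so that $K=R$. Let $\mathbf m_r^\top$ be the $r$th row of $\widehat{\mathbf C}^{-1}$, and write $\mathbf T_r=\mathbf A_r\mathbf B_r^\top$.

With $\mathbf A_r$ fixed, eliminating $\mathbf B_r$ leaves a squared residual $\mathbf m_r^\top\boldsymbol\Gamma_r\mathbf m_r$. For large $L$, Lemma 4 below shows that $\boldsymbol\Gamma_r$ is positive definite. As a function of $\mathbf m_r$, the objective is proportional to
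$$(\mathbf m_r^\top\boldsymbol\Gamma_r\mathbf m_r)^{1/2}\big/|\mathbf m_r^\top\widehat{\mathbf c}_r|,$$
where $\widehat{\mathbf c}_r$ is the current column. It is minimized by $\mathbf m_r\propto\boldsymbol\Gamma_r^{-1}\widehat{\mathbf c}_r$, which is the iterative projection update of [18]. One then updates $\mathbf B_r$ and $\mathbf A_r$ by least squares.

No step increases the objective. We do not claim convergence to a global minimizer.

## VI. Conclusion

Under log-normal shadowing, the singular values of an SLF follow an exact $\kappa/k$ law. This tail makes least-squares LL1 decomposition fail when one emitter dominates. Its strict growth under mixing makes the criterion (10) succeed. Convergence rates, measurement noise, and the consistency of (3) when the constants $\kappa_r$ are comparable remain open.

## Appendix A: Proof of Theorem 2

For a measurable $V\ge0$ on $\mathcal P\times\mathcal P$, let
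$$\mathcal F(V)=\inf_{a,b}\Big\{\iint Vab+\Phi(a,b)\Big\},$$
so that $F(w)=\mathcal F(wf)$.

**Lemma 1.**

*(i) $\mathcal F$ is nondecreasing and subadditive, and $\mathcal F(V)\le\iint V$.*

*(ii) $F(w)^2=4\inf H_w\Phi$, over the pairs for which both factors are finite. Hence $F(cw)=\sqrt c\,F(w)$ and $F(w+w')^2\ge F(w)^2+F(w')^2$.*

*(iii) If $w$ is continuous and positive, then*
$$2.358\,\exp\Big(\tfrac12\int_D\log w\Big)\le F(w)\le2.3881\Big(\int_Dw\Big)^{1/2}.$$

*Proof.* (i) Monotonicity is clear, and $a=b=1$ gives the last bound. Given test pairs for $V$ and $V'$, use their pointwise minima for $V+V'$. Subadditivity follows because $\varphi(\min(a,a'))\le\varphi(a)+\varphi(a')$.

(ii) Replacing $a(x,\xi)$ and $b(y,\eta)$ by $a(x,\xi/\lambda)$ and $b(y,\eta/\lambda)$ divides $H_w$ by $\lambda$ and multiplies $\Phi$ by $\lambda$. Now minimize over $\lambda$. The two consequences hold because $H_w$ is linear in $w$.

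(iii) Let $a_0(\xi)=\xi/\sqrt{1+\xi^2}$. Substituting $s=\sqrt{1+\eta^2}$ gives
$$\int_0^\infty f(\xi,\eta)a_0(\eta)\,d\eta=\int_1^\infty(s^2+\xi^2-1)^{-3/2}ds=\frac1{\xi(1+\xi)}.$$
Thus $f(\xi,\eta)a_0(\xi)a_0(\eta)$ has marginal $\nu(\xi)=\big[(1+\xi)\sqrt{1+\xi^2}\big]^{-1}$. Direct integration gives
$$H_0:=\int_0^\infty\nu=\sqrt2\log(1+\sqrt2),\qquad\Phi_0:=\Phi(a_0,a_0)=\pi-2,$$
so $H_0+\Phi_0=2.38804\ldots$. By (ii),
$$F(w)\le2\Big(H_0\Phi_0\int w\Big)^{1/2}\le(H_0+\Phi_0)\Big(\int w\Big)^{1/2}.$$

For the lower bound, scale $w$ so that $\int\log w=0$, and take $(a,b)$ with $\Phi$ finite. Since $z\ge1+\log z$,
$$wab\ge a_0(\xi)a_0(\eta)\big[1+\log w+\log(a/a_0)+\log(b/a_0)\big].$$
Multiply by $f$ and integrate. The term in $\log w$ vanishes. Hence $H_w+\Phi-H_0-\Phi_0$ is at least
$$\int_{\mathcal P}\big[a-a_0-(1-\nu)\log(a/a_0)\big]$$
plus the same expression in $b$. The integrand is smallest at $a=1-\nu$. There it is at least $-(a_0+\nu-1)^2/a_0$, because $\log z\le z-1$.

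Substituting $\xi=\tan\theta$, and writing $s=\sin\theta+\cos\theta\in[1,\sqrt2]$, we get
$$\int_0^\infty\frac{(a_0+\nu-1)^2}{a_0}\,d\xi=\int_0^{\pi/2}\Big[\frac{s-1}{s(s+1)}\Big]^2\sin\theta\,d\theta\le\Big[\frac{\sqrt2-1}{2+\sqrt2}\Big]^2<0.01472.$$
Therefore $F(w)\ge2.38804-0.02944>2.358$. ∎

Lemma 1 gives Theorem 2(a) and both inequalities in (8). It also gives
$$|F(w)-F(w')|\le F(1)\,\|w-w'\|_\infty^{1/2}. \tag{11}$$
It remains to prove strictness.

**Existence of a minimizer.** Let $w$ be continuous and positive. Replace two test pairs by their geometric means. The new value of $H_w$ is at most the average of the old values, and
$$\varphi(\sqrt{aa'})=\tfrac12\varphi(a)+\tfrac12\varphi(a')-\tfrac12(\sqrt a-\sqrt{a'})^2.$$
Along a minimizing sequence, it follows that $\|\sqrt{a_n}-\sqrt{a_{n'}}\|_{L^2}\to0$, and likewise for $b_n$. A subsequence converges almost everywhere. By Fatou's lemma, with $\varphi(0)=\infty$, its limit $(a,b)$ is a minimizer.

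Define
$$K_wb(x,\xi)=\int_{\mathcal P}w(x,y)f(\xi,\eta)b(y,\eta).$$
This function is continuous and at most $\|w\|_\infty/\xi^2$. Pointwise minimization in $a$ shows that every minimizer satisfies
$$1/a-1=K_wb\quad\text{almost everywhere}. \tag{12}$$
The symmetric equation gives $b\ge(1+\|w\|_\infty/\eta^2)^{-1}$. Substitute $\eta=\xi s$ and use $\int_0^\infty(1+s^2)^{-3/2}ds=1$. For every continuous $w'$, this yields
$$\xi^2K_{w'}b(x,\xi)\longrightarrow\int_0^1w'(x,y)\,dy\qquad(\xi\to\infty). \tag{13}$$

**The equality case.** Let $w_r=g_r^2v_rS_r^2$ for the indices with $g_r\ne0$, and let $w=\sum w_r$. Suppose that $F(w)^2=\sum F(w_r)^2$, and let $(a,b)$ be a minimizer for $w$. By Lemma 1(ii),
$$F(w)^2=4H_w\Phi=\sum_r4H_{w_r}\Phi,\qquad 4H_{w_r}\Phi\ge F(w_r)^2>0.$$
Hence $4H_{w_r}\Phi=F(w_r)^2$ for each $r$.

With $\lambda_r=\Phi/H_{w_r}$, it follows that $H_{\lambda_rw_r}+\Phi=2\Phi=F(\lambda_rw_r)$. So $(a,b)$ is also a minimizer for $\lambda_rw_r$. By (12) and continuity, $\lambda_rK_{w_r}b=K_wb$ everywhere. By (13), the functions $x\mapsto\int S_r(x,y)^2dy$ with $g_r\ne0$ are then proportional to one another. In particular, the ratios
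$$\zeta_r=\int_0^1S_r(1,y)^2dy\Big/\int_0^1S_r(0,y)^2dy$$
coincide for these indices.

We show that the $\zeta_r$ are almost surely distinct. They are independent, so it suffices to show that they have no atoms. Put $G=Z_r(1,0)-Z_r(0,0)$, and write $Z_r=Z'+G\psi$ with $Z'$ independent of $G$. The function $\psi(u)$ is a positive multiple of $e^{-\|u-(1,0)\|/d_r}-e^{-\|u\|/d_r}$. It is positive on the side $x=1$ and negative on the side $x=0$. Given $Z'$, the ratio $\zeta_r$ is therefore strictly increasing in $G$, and so it has no atoms. ∎

## Appendix B: An Infinite Gaussian Matrix

Divide $[0,1]$ into $m$ equal intervals $I_1,\dots,I_m$.

**Lemma 2.** *Let $w\ge0$ equal $w_{pq}$ on $I_p\times I_q$. Let $Y$ have rows $(p,i)$ and columns $(q,j)$, where $1\le p,q\le m$ and $i,j\ge1$. Suppose that its entries are independent centered Gaussians, with variances $(w_{pq}+o(1))f(mi,mj)$ as $i+j\to\infty$. Then $k\mu_k(Y)\to F(w)/\pi$ almost surely.*

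*Proof.* By Fact 2, it suffices to show that $\Lambda(tY)/t\to F(w)$. By monotonicity, we may restrict $t$ to the integers.

The function $s\mapsto\sqrt{\log(1+s^2)}$ is 1-Lipschitz. By Mirsky's inequality, $\Lambda^{1/2}$ is therefore 1-Lipschitz in the Hilbert–Schmidt norm.

**Step 1: a priori bounds.** Let $Y_{>s}$ keep the entries with $m\max(i,j)>s$. Then $Y-Y_{>s}$ has rank at most $s$. The variable $\|Y_{>s}\|^2$ has mean $O(1/s)$ and variance $O(1/s^4)$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along dyadic $s$, and use monotonicity in $s$. Almost surely, for a finite random $C$,
$$\|Y_{>s}\|^2\le C/s\quad(s>0),\qquad\mu_k(Y)\le C/k\quad(k\ge1). \tag{14}$$
The second bound follows from the first, since $k\mu_{2k}(Y)^2\le e_k(Y)^2\le\|Y_{>k}\|^2$.

**Step 2: the middle frequencies.** Fix a rational $\epsilon\in(0,1/m)$, and put $Y^{t,\epsilon}=Y_{>\epsilon t}-Y_{>t/\epsilon}$. The matrix $tY^{t,\epsilon}$ has size $m\lfloor t/(m\epsilon)\rfloor$, and its entries have variances at most $C_\epsilon/t$. Hence Fact 1 applies to it.

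Associate with the index $(p,i)$ the cell $I_p\times((i-1)m/t,\,im/t]$ of $\mathcal P$, which has area $1/t$. Let $V_t$ be the step function on $\mathcal P\times\mathcal P$ that equals $t^3$ times the variance of the corresponding entry of $Y^{t,\epsilon}$. By Jensen's inequality, averaging $\log a$ and $\log b$ over cells does not increase the objective defining $\mathcal F(V_t)$. So the finite minimum following Fact 1 equals $t\mathcal F(V_t)$.

By bounded convergence, $V_t$ tends in $L^1$ to
$$V^\epsilon=wf\,\mathbf 1\{\epsilon<\max(\xi,\eta)\le1/\epsilon\}.$$
Lemma 1(i) gives $|\mathcal F(V_t)-\mathcal F(V^\epsilon)|\le\|V_t-V^\epsilon\|_{L^1}$. Therefore $\mathbb E\Lambda(tY^{t,\epsilon})/t\to\mathcal F(V^\epsilon)$.

By the Gaussian Poincaré inequality, $(\Lambda(tY^{t,\epsilon})/t)^{1/2}$ has variance at most $C_\epsilon/t^2$, which is summable. Hence
$$\Lambda(tY^{t,\epsilon})/t\to\mathcal F(V^\epsilon)\quad\text{almost surely}. \tag{15}$$

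**Step 3: removing the cutoffs.** The Lipschitz property and (14) give
$$\big|\Lambda(tY_{>\epsilon t})^{1/2}-\Lambda(tY^{t,\epsilon})^{1/2}\big|\le t\|Y_{>t/\epsilon}\|\le(C\epsilon t)^{1/2}.$$

The matrices $Y$ and $Y_{>\epsilon t}$ differ by rank at most $\epsilon t$. By Ky Fan's inequality, $|\Lambda(tY)-\Lambda(tY_{>\epsilon t})|$ is at most the sum of the first $\lfloor\epsilon t\rfloor$ terms of the two series. Use (14) for both series, and the concavity of the logarithm for the second. This sum is at most
$$t\int_0^\epsilon\log(1+C^2/s^2)\,ds+\epsilon t\log(1+C/\epsilon^2).$$
After division by $t$, this bound tends to zero with $\epsilon$.

On the variational side, Lemma 1(i) gives
$$0\le F(w)-\mathcal F(V^\epsilon)\le\mathcal F\big(wf\,\mathbf 1\{\max(\xi,\eta)\le\epsilon\}\big)+C\epsilon.$$
Test the first term with the function equal to $\xi$ for $\xi\le\epsilon$ and to $1$ otherwise, used as both $a$ and $b$. This bounds it by
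$$C\int_0^\epsilon\!\!\int_0^\epsilon\xi\eta f(\xi,\eta)\,d\xi\,d\eta+2\int_0^\epsilon\varphi(\xi)\,d\xi,$$
which tends to zero with $\epsilon$. Letting $\epsilon\to0$ in (15) completes the proof. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

We use piecewise approximation in the manner of Birman and Solomyak [8]. Let $\Pi_n$ average a function over the cells of the $n\times n$ partition of $D$. Define the seminorm
$$\rho(T)=\limsup_{n=2^j\to\infty}\sqrt n\,\|T-\Pi_nT\|.$$
On each cell $\Gamma$,
$$\|T-\Pi_nT\|_{L^2(\Gamma)}^2=\frac{n^2}2\int_\Gamma\!\int_\Gamma\big(T(u)-T(u')\big)^2\,du\,du'. \tag{16}$$

Let $\kappa^+(T)$ and $\kappa^-(T)$ be the upper and lower limits of $k\mu_k(T)$. Since $\Pi_nE$ has rank at most $n$, we have $n\mu_{2n}(E)^2\le\|E-\Pi_nE\|^2$. Hence $\kappa^+(E)\le4\rho(E)$.

For $0<\theta<1$, Ky Fan's inequality gives $\kappa^\pm(T+E)\le\kappa^\pm(T)/\theta+\kappa^+(E)/(1-\theta)$. Optimizing over $\theta$, and then exchanging $T$ and $T+E$, we obtain
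$$\big|\kappa^\pm(T+E)^{1/2}-\kappa^\pm(T)^{1/2}\big|\le2\rho(E)^{1/2} \tag{17}$$
whenever $\kappa^+(T)$ and $\rho(E)$ are finite.

**Lemma 3.** *Let $G=\mathcal HW$ be a Gaussian field on a dyadic square $B$, where $W$ is white noise and $\mathcal H:L^2\to H^1(B)$ is bounded. Suppose that $\mathbb E(G(u)-G(u'))^2\le C_0\|u-u'\|$. Then, for every finite union $A\subseteq B$ of dyadic squares, $\rho(\mathbf 1_AG)^2\le C_0|A|$ almost surely.*

*Proof.* For large dyadic $n$, let $\Sigma$ be the covariance operator of $\mathbf 1_A(G-\Pi_nG)$. By (16), $\operatorname{tr}\Sigma\le C_0|A|/n$. The Poincaré inequality on the cells gives $\|(1-\Pi_n)\mathcal H\|_{\rm op}\le C/n$, and so $\|\Sigma\|_{\rm op}\le C/n^2$.

Thus $n\|\mathbf 1_A(G-\Pi_nG)\|^2$ has mean at most $C_0|A|$ and variance $2n^2\operatorname{tr}\Sigma^2\le C/n$. The variances are summable over dyadic $n$, so the claim follows from Chebyshev's inequality and the Borel–Cantelli lemma. ∎

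**Step 1: replacing the shadowing by independent periodic pieces.** Fix $r$ and drop it from the notation. The spectral density of $Z$ is
$$s(\omega)=2\pi\sigma^2d^{-1}\big(d^{-2}+4\pi^2\|\omega\|^2\big)^{-3/2}.$$
We may write $Z=h*W$, where $W$ is white noise and $\widehat h=\sqrt s$. The function $h$ is a rescaled Bessel kernel of order $3/2$ (see [19, Ch. V]). It belongs to $L^1\cap L^2$ and is smooth away from the origin. Both $h$ and $\nabla h$ decay exponentially.

Let $m$ be dyadic. On each square $B=I_p\times I_q$, define
$$Z^B(u)=\int_B\ \sum_{\mathbf k\in\mathbb Z^2}h(u-u'+\mathbf k/m)\,W(du').$$
These fields are independent for different squares.

Lemma 3 applies to both $Z$ and $Z^B$. The $H^1$ condition holds because $(1+\|\omega\|^2)s(\omega)$ is bounded. For $Z$, the increment condition holds with $C_0=v$. For $Z^B$, the Fourier series bounds the increment variance by
$$C\sum_{\mathbf k\ne0}\|\mathbf k\|^{-3}\min\big(1,\|\mathbf k\|^2\|u-u'\|^2\big)\le C\|u-u'\|.$$
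In particular, $\rho(Z)\le\sqrt v$ almost surely.

We claim that
$$\rho\big(\mathbf 1_B(Z-Z^B)\big)=0\quad\text{almost surely}. \tag{18}$$
For a small dyadic $\delta$, let $B_\delta$ consist of the points of $B$ at distance at least $\delta$ from its boundary. For $u\in B_\delta$, the field $\Delta=Z-Z^B$ is the white noise integral of
$$\mathbf 1_{B^c}(u')\,h(u-u')-\mathbf 1_B(u')\sum_{\mathbf k\ne0}h(u-u'+\mathbf k/m).$$
Every argument of $h$ here has norm at least $\delta$. Hence the gradient of this kernel in $u$ is bounded in $L^2(du')$, and $\mathbb E(\Delta(u)-\Delta(\tilde u))^2\le C_\delta\|u-\tilde u\|^2$ on $B_\delta$.

By (16), $n\|\mathbf 1_{B_\delta}(\Delta-\Pi_n\Delta)\|^2$ has mean $O(1/n)$. This is summable over dyadic $n$, so $\rho(\mathbf 1_{B_\delta}\Delta)=0$ almost surely. On the remaining frame, Lemma 3 gives $\rho(\mathbf 1_{B\setminus B_\delta}\Delta)\le C\sqrt\delta$. Letting $\delta\to0$ proves (18).

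**Step 2: constant coefficients.** Let $\chi_{p,1},\chi_{p,2},\dots$ be the real orthonormal trigonometric basis of $L^2(I_p)$, ordered so that $\chi_{p,i}$ has frequency $m\lfloor i/2\rfloor$. Since $s$ is even in each coordinate, the products $\chi_{p,i}\otimes\chi_{q,j}$ diagonalize the periodic convolution that defines $Z^B$. The coefficients of $Z^B$ in this basis are therefore independent centered Gaussians. Their variances are
$$s\big(m\lfloor i/2\rfloor,m\lfloor j/2\rfloor\big)=\big(v/\pi^2+o(1)\big)f(mi,mj)\qquad(i+j\to\infty).$$

Now restore the index $r$. For deterministic numbers $\alpha_{r,B}$, put
$$T_\alpha=\sum_{r,B}\alpha_{r,B}\mathbf 1_BZ_r^B,\qquad w_\alpha=\sum_{r,B}v_r\alpha_{r,B}^2\mathbf 1_B.$$
The matrix of $T_\alpha$ satisfies the hypotheses of Lemma 2 with $w_\alpha/\pi^2$ in place of $w$. Using Lemma 1(ii), we obtain
$$k\mu_k(T_\alpha)\to F(w_\alpha)/\pi^2\quad\text{almost surely}. \tag{19}$$

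**Step 3: freezing the coefficients.** Work on the event where each $Z_r$ is continuous with $\rho(Z_r)\le\sqrt{v_r}$, and where (18) and (19) hold for all dyadic $m$ and all rational $\alpha$. This event has probability one and does not depend on $\Psi$.

Given $\Psi$ and $m$, choose a rational $\alpha_{r,B}$ within $1/m$ of the value of $\partial_{z_r}\Psi(u,Z(u))$ at the center of $B$. Then $w_\alpha\to w$ uniformly as $m\to\infty$. Put
$$E=T-\sum_{r,B}\alpha_{r,B}\mathbf 1_BZ_r.$$
By the mean value theorem and uniform continuity, there are numbers $\gamma_m\to0$ such that, for $u,u'$ in the same square $B$,
$$|E(u)-E(u')|\le\gamma_m\sum_r|Z_r(u)-Z_r(u')|+C\|u-u'\|.$$
By (16), $\rho(E)\le\gamma_m\sum_r\sqrt{v_r}$. By (18), the same bound holds for $\rho(T-T_\alpha)$.

Combine (17), (19) and (11), and let $m\to\infty$. This gives $\kappa^+(T)=\kappa^-(T)=F(w)/\pi^2$. Summing $\mu_k^2$ over $k>L$ gives the second limit in (6). ∎

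**Proof of Corollary 1.** Let $S^{(n)}$ be the step function of the sampled SLF $S_r$. Fact 3 gives $\|S^{(n)}-S_r\|=O(\sqrt{(\log n)/n})$. By the inequalities of Mirsky and Cauchy–Schwarz, uniformly in $i\le n$,
$$\sum_{k\le i}\mu_k(S^{(n)})=\sum_{k\le i}\mu_k(S_r)+O(\sqrt{\log n})=\kappa_r\log i+o(\log n).$$
Divide by the case $i=n$, and use $\kappa_r>0$. ∎

## Appendix D: Proof of Theorem 3

In this appendix and the next, we fix a realization for which Fact 3 and Theorems 1 and 2 hold. Write $\mathbf S_{\mathbf g}=\sum_rg_r\mathbf S_r$, and put
$$\mathcal E_\ell(\mathbf g)=\inf_{\operatorname{rank}\mathbf T\le\ell}\|\mathbf S_{\mathbf g}-\mathbf T\|_\Omega.$$

**Lemma 4.** *Assume (4), and let $\ell/L$ tend to a positive finite limit. Then $\sqrt\ell\,\mathcal E_\ell(\mathbf g)\to\kappa(\mathbf g)$, uniformly for $\mathbf g$ in bounded sets.*

*Proof.* First fix $\mathbf g$. By Fact 3 and (4), the step functions of $\mathbf P\mathbf S_{\mathbf g}$ and $\mathbf S_{\mathbf g}\mathbf Q^\top$ are uniformly within $o(L^{-1/2})$ of $S_{\mathbf g}$. The quantity (2) is a convex combination of the two corresponding squared $L^2$ norms. Hence
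$$\mathcal E_\ell(\mathbf g)\ge e_\ell(S_{\mathbf g})-o(L^{-1/2}).$$

For the reverse bound, take $n=\lceil\sqrt{n_0L\log n_0}\,\rceil$. Then $n=o(n_0)$ and $\|S_{\mathbf g}-\Pi_nS_{\mathbf g}\|_\infty=o(L^{-1/2})$. Let $T$ be the rank-$\ell$ truncated singular value decomposition of $\Pi_nS_{\mathbf g}$. It is a step function on the $n\times n$ partition.

Each of the $n$ intervals contains a fraction $(1+o(1))/n$ of any regular set of at least $n_0$ points. So for such step functions, the sampled norm (2) is $1+o(1)$ times the $L^2$ norm. Evaluating $T$ on the grid gives
$$\mathcal E_\ell(\mathbf g)\le(1+o(1))\,e_\ell(S_{\mathbf g})+o(L^{-1/2}).$$
Theorem 1 now gives pointwise convergence.

For uniformity, let $\mathbf 1_r$ be the $r$th coordinate vector. Adding approximants gives
$$\mathcal E_{\ell+R\ell'}(\mathbf g')\le\mathcal E_\ell(\mathbf g)+\sum_r|g'_r-g_r|\,\mathcal E_{\ell'}(\mathbf 1_r).$$
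Suppose that $\mathbf g_L\to\mathbf g$. Apply this inequality in both directions with $\ell'=\lfloor\delta\ell\rfloor$. Let $L\to\infty$ and then $\delta\to0$. This shows that $\sqrt\ell\,\mathcal E_\ell(\mathbf g_L)\to\kappa(\mathbf g)$. Since $\kappa$ is continuous by (11), the convergence is uniform on bounded sets. ∎

**A lower bound on the loss.** Let $\mathcal L$ be the loss of any feasible point of (3). Fix $r$, and let $\theta=\angle(\widehat{\mathbf c}_r,\mathbf c_1)$. Complete $\mathbf q_1=\widehat{\mathbf c}_r$ to an orthonormal basis $\mathbf q_1,\dots,\mathbf q_K$ of $\mathbb R^K$.

Contracting the third mode with $\mathbf q_j$ turns the data into $\mathbf S_{\mathbf C^\top\mathbf q_j}$. It turns the model into a matrix of rank at most $RL$ if $j=1$, and at most $(R-1)L$ if $j\ge2$. By (8), $\kappa(\mathbf C^\top\mathbf q_j)\ge\kappa_1|\mathbf c_1^\top\mathbf q_j|$. Lemma 4 therefore gives, uniformly over feasible points,
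$$L\mathcal L\ge\kappa_1^2\Big(\frac{\cos^2\theta}R+\frac{\sin^2\theta}{R-1}\Big)-o(1)=\frac{\kappa_1^2}R\Big(1+\frac{\sin^2\theta}{R-1}\Big)-o(1). \tag{20}$$

**An upper bound on the infimum.** We may assume that the right side of (9) is less than one. Then $2(R-1)\sqrt{2R-1}\,\varepsilon<1$.

Now let $\mathbf q_1=\mathbf c_1,\mathbf q_2,\dots,\mathbf q_R$ be an orthonormal basis of the range of $\mathbf C$. Put $\mathbf g_j=\mathbf C^\top\mathbf q_j$, so that $\underline{\mathbf X}=\sum_j\mathbf S_{\mathbf g_j}\circ\mathbf q_j$. Define
$$k_j=\kappa(\mathbf g_j)>0,\qquad k'=\sum_{j\ge2}k_j,\qquad A=k_1+\sqrt2\,k'.$$
By (8) and the Cauchy–Schwarz inequality,
$$k_1\ge\kappa_1,\qquad k'\le\sqrt{R-1}\,\varepsilon\kappa_1,\qquad A\le\kappa_1\big(1+\sqrt{2R-1}\,\varepsilon\big). \tag{21}$$

Set $\gamma_1=Rk_1/A$, and $\gamma_j=Rk_j/(\sqrt2A)$ for $j\ge2$. Then $\gamma_1+2\sum_{j\ge2}\gamma_j=R$. We also have $\sum_{j\ge2}\gamma_j\le1$. Indeed, this is equivalent to $(R-2)k'\le\sqrt2\,k_1$, which follows from (21) and the assumption on $\varepsilon$.

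Let $\ell_j=\lfloor\gamma_jL\rfloor$ and $\ell'=\sum_{j\ge2}\ell_j\le L$. Take any matrices $\mathbf N_j$ of rank at most $\ell_j$. Since $\ell_1\le RL-2\ell'$, we can split $\mathbf N_1=\mathbf U_1+\dots+\mathbf U_R$ with
$$\operatorname{rank}\mathbf U_1\le L-\ell',\qquad\operatorname{rank}\mathbf U_j\le L-\ell_j\quad(j\ge2).$$
For $\delta>0$, we use the familiar device of nearly parallel terms (cf. [15]):
$$\Big(\mathbf U_1-\frac1\delta\sum_{j\ge2}\mathbf N_j\Big)\circ\mathbf q_1+\sum_{j\ge2}\Big(\mathbf U_j+\frac{\mathbf N_j}\delta\Big)\circ(\mathbf q_1+\delta\mathbf q_j)=\sum_{j=1}^R\mathbf N_j\circ\mathbf q_j+\delta\sum_{j\ge2}\mathbf U_j\circ\mathbf q_j.$$
After normalizing the spectra, the left side is feasible for (3). Let $\delta\to0$ and optimize over the $\mathbf N_j$. This shows that $\inf\mathcal L\le\sum_j\mathcal E_{\ell_j}(\mathbf g_j)^2$. By Lemma 4,
$$\limsup_{L\to\infty}\ L\inf\mathcal L\le\sum_j\frac{k_j^2}{\gamma_j}=\frac{A^2}R. \tag{22}$$
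Combining (20), (21) and (22) proves (9).

**Positive probability.** The variable $\int_DZ_1$ is a nondegenerate Gaussian, independent of $\kappa_2,\dots,\kappa_R$. By Theorem 2(a), $\Pr(\varepsilon<\varepsilon_0)>0$ for every $\varepsilon_0>0$. Choose $\varepsilon_0$ so that the right side of (9) is less than $\min_{s\ge2}\sin^2\angle(\mathbf c_s,\mathbf c_1)$. This minimum is positive because $\mathbf C$ has full column rank. ∎

## Appendix E: Proof of Theorem 4

By Lemma 4 and (8), for all large $L$ we have $\mathcal E_L(\mathbf g)>0$ for every $\mathbf g\ne0$. The observed parts of $\mathbf S_1,\dots,\mathbf S_R$ are therefore linearly independent, and the observed fibers span the range of $\mathbf C$.

Every feasible point of (10) thus has $\widehat{\mathbf C}=\mathbf C\mathbf G^{-1}$ for a nonsingular $\mathbf G$ with rows $\mathbf g_r^\top$. Moreover, $\mathbf Y_r=\mathbf S_{\mathbf g_r}$ on the observed entries. For fixed $\mathbf G$, the infimum of the objective over the $\mathbf T_r$ is
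$$\det(\mathbf C^\top\mathbf C)^{1/2}\ \frac{\prod_r\mathcal E_L(\mathbf g_r)}{|\det\mathbf G|}.$$
This expression is unchanged by rescaling the rows of $\mathbf G$. Normalize them so that $\sum_sG_{rs}^2\kappa_s^2=1$ for each $r$.

Comparing a near-minimizer with $\mathbf G=\mathbf I$ gives
$$\prod_r\sqrt L\,\mathcal E_L(\mathbf g_r)\le(1+o(1))\,|\det\mathbf G|\prod_s\kappa_s.$$
Let $\mathbf G^*$ be any limit point of the bounded sequence of matrices $\mathbf G$. By (8), Lemma 4 and Hadamard's inequality, in that order,
$$1\le\prod_r\kappa(\mathbf g_r^*)\le|\det\mathbf G^*|\prod_s\kappa_s\le1.$$
Hence $\mathbf G^*$ is nonsingular, and each of its rows attains equality in the first inequality of (8). By Theorem 2(b), each row has exactly one nonzero entry.

Every limit point is therefore a signed permutation matrix times $\operatorname{diag}(\kappa_s^{-1})$. After permuting and rescaling the terms, $\mathbf G\to\mathbf I$, and so $\widehat{\mathbf C}\to\mathbf C$. Finally, $S_{\mathbf g_r}\to S_r$ uniformly, the fields are uniformly continuous, and every point of $D$ is within $O(1/n_0)$ of an observed location. This gives the uniform convergence of the extended $\mathbf Y_r$. ∎
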